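\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Cond}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\El}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\tS}{\widetilde S}
\newcommand{\tq}{\tilde q}
\newcommand{\cc}{\mathbf c}
\newcommand{\tc}{\tilde{\mathbf c}}
\newcommand{\e}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Eigenvalues of the Jordan--Wigner matrices of type B}
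\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ejsmont \cite{E17} proved a central limit theorem in which non-self-adjoint random matrices $Z_N$ of size $2^N$ reproduce the vacuum moments of a self-adjoint Gaussian operator of type B. We ask where the eigenvalues of $Z_N$ lie, when the commutation coefficients are random signs of mean $q\in(-1,1)$ and $\alpha\neq0$ is constant. Under the trace, $Z_N$ converges to a mixed $q$--elliptic operator, and we show that the outer boundary of its Brown measure is an ellipse. The eigenvalues do not follow this measure: almost surely, all but $o(2^N)$ of them approach a strictly smaller filled ellipse with the same foci. If one adds a diagonal matrix of independent phases, with norm tending to zero slowly enough, the eigenvalue distribution converges in probability to a law whose outer boundary is the smaller ellipse. For $q=0$ this law is uniform, with semi-axes $(1+\alpha^2)^{1/4}\pm(1+\alpha^2)^{-1/4}$. Convergence without the perturbation is left open.
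\end{abstract}
\maketitle

\section{Introduction}

\subsection{The Jordan--Wigner matrices of type B}
We first recall the model of \cite{E17}. Let $\sigma_x=\left[\begin{smallmatrix}1&0\\0&x\end{smallmatrix}\right]$ and $\gamma_x=\left[\begin{smallmatrix}0&0\\x&0\end{smallmatrix}\right]$. Given coefficients $Q(i,j)=Q(j,i)$ and $\tQ(i,j)$ for $i\ne j$, define the following elements of $M_2(\R)^{\otimes N}$:
\begin{align*}
T_i&=\sigma_{Q(1,i)}\otimes\dots\otimes\sigma_{Q(i-1,i)}\otimes\gamma_1\otimes\sigma_1\otimes\dots\otimes\sigma_1,\\
T_i'&=\sigma_{\tQ(1,i)}\otimes\dots\otimes\sigma_{\tQ(i-1,i)}\otimes\gamma_\alpha\otimes\sigma_{Q(i+1,i)\tQ(i+1,i)}\otimes\dots\otimes\sigma_{Q(N,i)\tQ(N,i)},\\
Z_N&=\frac1{\sqrt N}\sum_{i=1}^N\big(T_i+T_i^*+T_i'\big).
\end{align*}
The paper \cite{E17} allows more general real coefficients and a random $\alpha$. We treat only the following case.

\begin{Cond}\label{ass}
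Fix $q\in(-1,1)$ and a real $\alpha\neq0$. The variables $Q(i,j)$, $i<j$, and $\tQ(i,j)$, $i\neq j$, are independent random signs of mean $q$. We put $\tq=q^3$.

We also allow the \emph{symmetric variant}, in which only the $\tQ(i,j)$ with $i<j$ are sampled and $\tQ(j,i)=\tQ(i,j)$. For this variant we put $\tq=q$.
\end{Cond}

\subsection{Three distributions}
There are three measures naturally attached to $Z_N$.

The first comes from the vacuum state, which is the upper left matrix entry. For $|\alpha|<1$, it is shown in \cite{E17} that the vacuum moments of $Z_N$ converge almost surely to those of the $q$--Meixner--Pollaczek law $\mathrm{MP}_{\alpha,q}$. This is the distribution of a Gaussian operator of type B \cite{BEH15}, and it is carried by the real line.

The second is the \emph{eigenvalue distribution} $\mu_{Z_N}$, which gives mass $2^{-N}$ to each eigenvalue, counted with algebraic multiplicity.

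The third is the Brown measure \cite{Br86} of the limit of $Z_N$ with respect to the normalized trace $\tr$. For an element $z$ of a tracial von Neumann algebra $(\M,\tau)$, this is the probability measure $\mu_z$ on $\C$ such that
\[
\int\log|\lambda'-\lambda|\,d\mu_z(\lambda')=\tau(\log|z-\lambda|),\qquad\lambda\in\C .
\]
It is the standard prediction for the limit of the eigenvalue distributions.

\subsection{Earlier work}
The theorem of \cite{E17} extends Speicher's central limit theorem \cite{S92}. Blitvi\'c and Ejsmont \cite{BE18} later found a different, self-adjoint model of type B. Both type B results concern moments in a vector state. It is remarked in \cite{E17} that the summands of $Z_N$ are not self-adjoint, but we know of no study of its eigenvalues.

Convergence of $*$--moments does not control eigenvalues. \'Sniady \cite{Sn02} showed that a suitable vanishing Ginibre perturbation always produces the Brown measure; see also \cite{GWZ14}. The Brown measure of an elliptic element built from two free semicircular variables is uniform on an ellipse \cite[Example 5.3]{BL01}. That computation uses freeness, as does the Hamilton--Jacobi method of \cite{DHK22,HH20}. We are not aware of a corresponding result for $q$--Gaussian variables with $q\ne0$.

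A diagonal similarity keeps the eigenvalues of a matrix and may change its $*$--moments. This idea goes back to Schmidt and Spitzer \cite{SS60} for Toeplitz matrices. In physics it appears as the imaginary gauge transformation of Hatano and Nelson \cite{HN96}, and in the amoeba formula proposed by Wang, Song and Wang \cite{WSW24}, which has the same form as \eqref{eq:U} below. Here the underlying graph is a hypercube of growing dimension, and the symbol is noncommutative.

\subsection{Goal and overview of the paper}
Our question is whether the eigenvalues of $Z_N$ follow the Brown measure, and what replaces it if they do not. For $\rho\ge1$ let
\[
\El(\rho)=\Big\{\frac{\omega+\omega^{-1}}{\sqrt{1-q}}:\ 1\le|\omega|\le\rho\Big\}.
\]
These filled ellipses are confocal, and $\El(1)$ is the segment $[-2/\sqrt{1-q},2/\sqrt{1-q}]$. Under Assumption \ref{ass} we find two numbers $1<\rho_*<\rho_0$ with the following properties.
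\begin{enumerate}
\item The Brown measure of the limit of $Z_N$ has outer boundary $\partial\El(\rho_0)$.
\item Almost surely, $\mu_{Z_N}$ concentrates on the smaller ellipse $\El(\rho_*)$. So the Brown measure is never its limit.
\item After a random diagonal perturbation whose norm tends to zero slowly enough, the eigenvalue distribution has a limit in probability, with outer boundary $\partial\El(\rho_*)$.
\end{enumerate}
When $q=0$, and for every $q$ in the symmetric variant, $\rho_0^2=1+\alpha^2/2$ and $\rho_*^2=\sqrt{1+\alpha^2}$.

Section 2 fixes notation, and Section 3 identifies the limit operator. In Section 4 we prove (1) and (2), by replacing the free Hamilton--Jacobi equation with an inequality valid for all $q$. In Section 5 we prove (3). The main step there is to show that, among all diagonal similarities, those generated by the number of particles are asymptotically optimal.

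\section{Preliminaries}

\subsection{The hypercube}
Index the basis of $(\C^2)^{\otimes N}$ by $x\in\{0,1\}^N$ and put $D=2^N$. Let $|x|=\sum_i x_i$, and let $x^i$ be $x$ with the $i$-th coordinate changed. Functions on the cube are identified with diagonal matrices. Put
\[
\varrho(j,i)=Q(j,i)\tQ(j,i),\qquad \chi_i(x)=\prod_{j\neq i}\varrho(j,i)^{x_j}.
\]
The matrix $T_i$ raises $x_i$ from $0$ to $1$, and $T_i'=\alpha\chi_iT_i$. The matrices $X_i=T_i+T_i^*$ satisfy
\begin{equation}\label{eq:comm}
X_i^2=1,\qquad X_iX_j=Q(i,j)X_jX_i\quad(i\ne j).
\end{equation}
Let $S_N=N^{-1/2}\sum_iT_i$ and $\tS_N=N^{-1/2}\sum_i\chi_iT_i$. For $t\in\R$ the matrix
\begin{equation}\label{eq:Zt}
Z_{N,t}:=e^{t|x|}Z_Ne^{-t|x|}=e^tS_N+e^{-t}S_N^*+\alpha e^t\tS_N
\end{equation}
has the same eigenvalues as $Z_N$.

Edges are written $e=(x,y)$ with $y=x^i$ and $x_i=0$. We put $\nabla\phi(e)=\phi(y)-\phi(x)$ and $\chi(e)=\chi_i(x)=\chi_i(y)$. The average over all $ND/2$ edges is denoted by $\langle\cdot\rangle$.

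Let $A$ be the adjacency matrix of the cube divided by $\sqrt N$. Call a matrix \emph{$C$--local} if its entries are bounded in modulus by those of $C(1+A)$. Such a matrix has norm at most $2C\sqrt N$.

\begin{Lem}\label{lem:local}
If $M$ is $C$--local and $f$ is supported in a ball of radius $d$, then $\|Mf\|\le3C\sqrt{d+1}\,\|f\|$. In a product of $k$ $C$--local matrices, every entry indexed by two neighbouring vertices has modulus at most $(3C)^k\sqrt{k!/N}$.
\end{Lem}
\begin{proof}
By the Schur test, the block of $A$ between the spheres of radii $k$ and $k+1$ about a vertex has norm at most $\sqrt{(k+1)(N-k)/N}\le\sqrt{k+1}$. This gives the first claim. Hence $\|(1+A)^k\delta_x\|\le3^k\sqrt{k!}$. This vector takes the same value at the $N$ neighbours of $x$, which gives the second claim.
\end{proof}

\subsection{Mixed Gaussian variables}
Let $(q_{ab})$ be a finite real symmetric matrix with entries in $(-1,1)$. By \cite{BS94}, the relations $\ell_a\ell_b^*-q_{ab}\ell_b^*\ell_a=\delta_{ab}$ have a bounded Fock representation with vacuum $\Omega$. The vacuum state $\tau$ is a faithful trace on the von Neumann algebra generated by the $s_a=\ell_a+\ell_a^*$, and the $L^2$ space of this algebra is the Fock space. The \emph{Wick formula} expresses $\tau(s_{a_1}\cdots s_{a_n})$ as a sum over pair partitions matching equal indices, with a factor $q_{ab}$ for each crossing of an $a$--block with a $b$--block.

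Let $\partial_a$ be the free difference quotient, that is, the derivation with $\partial_as_b=\delta_{ab}1\otimes1$. We use the existence of a \emph{Lipschitz conjugate system}. It was proved by Miyagawa and Speicher \cite[Theorem 1.1]{MS23} for constant $q_{ab}$. The extension to mixed $q_{ab}$ is indicated there and proved by Kumar \cite{K23}. The statement is that there are self-adjoint $\xi_a\in L^2$ such that
\begin{equation}\label{eq:conj}
\tau(\xi_aP)=(\tau\otimes\tau)(\partial_aP)\quad\text{for all polynomials }P,
\end{equation}
each $\xi_a$ lies in the domain of the closure $\bar\partial_b$, and $\bar\partial_b\xi_a$ is a bounded element of the von Neumann tensor product.

From now on $\M$ is generated by $s_1,\dots,s_4$, where $q_{ab}=\tq$ if $a,b\in\{3,4\}$ and $q_{ab}=q$ otherwise. For a given $a$, adjoin a fifth variable $s_0$ with $q_{0b}=q_{ab}$ and $q_{00}=0$, and define
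\[
\beta_a(X,Y)=\tau(s_0Xs_0Y),\qquad X,Y\in\M .
\]
Then $\beta_1=\beta_2$ and $\beta_3=\beta_4$. For a polynomial $P$ in $s_1,\dots,s_4$, the Wick formula gives
\begin{equation}\label{eq:ibp}
\tau(s_aP)=\beta_a(\partial_aP).
\end{equation}

\begin{Lem}\label{lem:kappa}
There is $\kappa>0$ such that $\beta_a(X,Y)\ge\kappa\,\tau(X)\tau(Y)$ for all $a$ and all positive $X,Y\in\M$.
\end{Lem}
\begin{proof}
Apply \eqref{eq:conj} to the five variables. For a polynomial $P$ we get
\[
\tau(\xi_0XPY)=\big(\tau(X\,\cdot)\otimes\tau(\cdot\,Y)\big)(\partial_0P),
\]
first for polynomials $X,Y$ in $s_1,\dots,s_4$, and then for all $X,Y\in\M$ by density. The identity extends to $P$ in the domain of $\bar\partial_0$. For positive $X,Y$ the functional on the right is positive, with norm $\tau(X)\tau(Y)$. Taking $P=s_0$ and $P=\xi_0$, we obtain
\[
\tau(\xi_0Xs_0Y)=\tau(X)\tau(Y),\qquad\tau(\xi_0X\xi_0Y)\le\|\bar\partial_0\xi_0\|\,\tau(X)\tau(Y).
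\]
Now use the Cauchy--Schwarz inequality for the positive form $(f,g)\mapsto\tau(f^*XgY)$.
\end{proof}

\subsection{Polynomials and potentials}
Let $\nu_q$ be the $q$--Gaussian law, the distribution of $s_1$. It is supported on $\El(1)$, with a continuous density that is positive away from the endpoints. Its monic orthogonal polynomials satisfy $xH_n=H_{n+1}+[n]_qH_{n-1}$, where $[n]_q=(1-q^n)/(1-q)$. For $\lambda\notin\El(1)$ define $r(\lambda)>1$ by $\lambda\in\partial\El(r(\lambda))$. The classical $n$-th root asymptotics \cite{ST92} read
\begin{equation}\label{eq:root}
|H_n(\lambda)|^{1/n}\to r(\lambda)/\sqrt{1-q}\quad\text{locally uniformly on }\C\setminus\El(1).
\end{equation}
We write $U_q(\lambda)=\int\log|x-\lambda|\,d\nu_q(x)$. For a polynomial $f$ and any element $z$ of a tracial von Neumann algebra, in particular for a matrix, one has \cite{Br86}
\begin{equation}\label{eq:weyl}
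\int f\,d\mu_z=\tau(f(z)),\qquad\int|f|^2d\mu_z\le\tau(|f(z)|^2).
\end{equation}

For an operator $M$ and $\eta\ge0$ put $L_\eta(M)=\frac12\tau\log(\eta^2+M^*M)$, with $\tau=\tr$ for matrices. For $\eta>0$ put
\[
R=(\eta^2+M^*M)^{-1},\qquad R'=(\eta^2+MM^*)^{-1},\qquad G=RM^*.
\]
Then $\|G\|\le1/(2\eta)$, and direct differentiation gives
\begin{equation}\label{eq:diff}
\partial_\eta L_\eta=\eta\tau(R)=\eta\tau(R'),\qquad dL_\eta=\re\tau(G\,dM),\qquad dG=-G\,dM\,G+\eta^2R\,dM^*R'.
\end{equation}

\section{CLT with respect to the trace}

Let $\cc=(s_1+is_2)/2$ and $\tc=(s_3+is_4)/2$. Part (b) of the next theorem is a local version of part (a), needed in Section 5.

\begin{theorem}\label{thm:clt}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(a)] Almost surely, $(S_N,\tS_N)$ converges to $(\cc,\tc)$ in $*$--moments with respect to $\tr$.
\item[(b)] Let $P$ be a fixed polynomial and $B$ a fixed linear form in $S_N,S_N^*,\tS_N,\tS_N^*$. There is a function $f$ on $\{0,1\}\times\{\pm1\}$, not depending on $N$, such that for an independent uniform vertex $x$, uniformly in $i$,
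\[
\E\big|NP_{x,x^i}B_{x^i,x}-f(x_i,\chi_i(x))\big|^4=O(N^{-2}).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (b). By linearity and parity, we may assume that $B$ is a letter and $P$ is a word of length $2n-1$. Then $NP_{x,x^i}B_{x^i,x}$ is $N^{1-n}$ times a sum over closed walks of length $2n$ which start at $x$ in direction $i$. Each walk has weight $0$ or $\pm1$. Walks using fewer than $n$ directions contribute $O(1/N)$. Any other walk is described by a pair partition $\pi$ of its steps and a tuple $\underline j$ of $n-1$ distinct directions other than $i$.

The weight $F_\pi(\underline j)$ of such a walk is the product of three factors:
\begin{itemize}
\item the indicator that the letters raise and lower the coordinates consistently with $x$;
\item the product of the signs $Q(j,l)$ over the crossings of $\pi$, by \eqref{eq:comm};
\item for each letter with a tilde, acting in direction $j$, the sign $\chi_j(x)\prod_l\varrho(l,j)$, where $l\ne j$ runs over the directions used exactly once so far.
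\end{itemize}
Thus the weight is a fixed function of the variables
\begin{equation}\label{eq:data}
\big(x_j,\chi_j(x)\big)_{j\in I},\qquad\big(Q(j,l),\tQ(j,l)\big)_{j\neq l\in I},
\end{equation}
where $I$ is the set of directions used.

Let $I$ be any set of bounded size. Condition on $x$, on $Q$, and on the $\tQ(j,l)$ with $j,l\in I$. The signs $\chi_j(x)$, $j\in I$, are then independent, with means of modulus $|q|^m$, where $m=\sum_{l\notin I}x_l$. Moreover $\E|q|^m=((1+|q|)/2)^{N-|I|}$. Hence, up to an exponentially small error in total variation, we may treat the $\chi_j(x)$ in \eqref{eq:data} as uniform signs, independent of each other and of the remaining variables.

Under this modified law, put $f_\pi=\E[F_\pi(\underline j)\mid x_i,\chi_i(x)]$ and $f=\sum_\pi f_\pi$. Expand the fourth absolute moment of $\sum_{\underline j}(F_\pi(\underline j)-f_\pi)$. A term in which one tuple is disjoint from the other three has mean zero under the modified law, by conditional independence. There are only $O(N^{4(n-1)-2})$ other terms. This proves (b).

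For (a), note that $\tr(PB)$ is the average of $NP_{x,x^i}B_{x^i,x}$ over $x$ and $i$. By (b) and Jensen's inequality, the average of $NP_{x,x^i}B_{x^i,x}-f(x_i,\chi_i(x))$ has fourth moment $O(N^{-2})$. The same expansion shows that $N^{-1}\sum_if(x_i,\chi_i(x))-\bar f$ has fourth moment $O(N^{-2})$, where $\bar f$ is the mean of the four values of $f$. By the Borel--Cantelli lemma, $\tr(PB)\to\bar f=\sum_\pi\E F_\pi$ almost surely, the expectation being taken under the modified law.

It remains to compute $\E F_\pi$. Each block must contain one raising and one lowering letter, and then $x_j$ has the required value with probability $1/2$. A block with exactly one tilde gives zero, because $\chi_j(x)$ occurs once. A block with two tildes gives the product of $\varrho(l,j)$ over the blocks $l$ crossing it. So a crossing of two blocks has weight
\[
Q(j,l),\qquad\tQ(l,j),\qquad\text{or}\qquad Q(j,l)\tQ(l,j)\tQ(j,l),
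\]
according as neither block, only $j$, or both carry tildes. The weights of distinct crossings are independent, and their means are $q$, $q$ and $\tq$. This is the Wick formula for $(\cc,\tc)$.
\end{proof}

For $t,b\in\C$ put
\[
z(t,b)=e^t\cc+e^{-t}\cc^*+b\tc=\sum_{a=1}^4\zeta_as_a,\qquad\zeta=(\cosh t,\ i\sinh t,\ b/2,\ ib/2).
\]
By Theorem \ref{thm:clt}, $Z_{N,t}$ converges to $z_t:=z(t,\alpha e^t)$. The singular value distributions of $Z_{N,t}-\lambda$ therefore converge weakly, with bounded second moments. So almost surely
\begin{equation}\label{eq:Lconv}
L_\eta(Z_{N,t}-\lambda)\to L_\eta(z_t-\lambda)\qquad\text{for all }t\in\R,\ \lambda\in\C,\ \eta>0.
\end{equation}
This holds for $\alpha=0$ as well.

\section{The two ellipses}

\subsection{Brown measure of mixed $q$--elliptic operators}
By the Wick formula, the law of $(\cc,\tc)$ is unchanged if either element is multiplied by a phase, or if $\cc$ is replaced by $\cc^*$. Hence the $*$--distribution of $z=z(t,b)$ depends only on
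\[
v=|\zeta_1|^2+|\zeta_2|^2=\cosh(2\re t),\qquad w=|\zeta_3|^2+|\zeta_4|^2=|b|^2/2 .
\]
We write $u_\eta(v,w)=L_\eta(z-\lambda)$, omitting $\lambda$ from the notation. Thus $u_0(1,0)=U_q(\lambda)$. For all $t,b$ we have
\begin{equation}\label{eq:iso}
\zeta_1^2+\zeta_2^2=1,\qquad\zeta_3^2+\zeta_4^2=0.
\end{equation}

Put $\zeta^{\otimes n}=(\sum_a\zeta_a\ell_a^*)^n\Omega$. By \eqref{eq:iso} and the commutation relations, $\zeta_1\ell_1+\zeta_2\ell_2$ maps this vector to $[n]_q\zeta^{\otimes(n-1)}$, and $\zeta_3\ell_3+\zeta_4\ell_4$ annihilates it. Consequently
\begin{equation}\label{eq:wick}
H_n(z)\Omega=\zeta^{\otimes n}.
\end{equation}
In particular, $\tau(z^n)$ is the $n$-th moment of $\nu_q$.

Split $\zeta^{\otimes n}$ orthogonally according to the number of indices in $\{3,4\}$. This gives $\|\zeta^{\otimes n}\|^2=\sum_ka_{n,k}v^{n-k}w^k$, where the $a_{n,k}\ge0$ depend only on $q,\tq$, and $a_{n,0}=[n]_q!$. Define
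\begin{equation}\label{eq:K}
K(v,w)=(1-q)\limsup_{n\to\infty}\Big(\sum_{k=0}^na_{n,k}v^{n-k}w^k\Big)^{1/n}.
\end{equation}
This function is finite, nondecreasing in both variables, and homogeneous of degree one. It is therefore continuous on $(0,\infty)^2$. Also $K(v,0)=v$. If $\tq=q$, then $\|\zeta^{\otimes n}\|^2=[n]_q!\,(v+w)^n$, so $K(v,w)=v+w$.

The following inequality takes the place of the Hamilton--Jacobi equation that is available in the free case \cite{DHK22,HH20}.

\begin{Prop}\label{prop:HJ}
For $\eta\geq0$, the function $u_\eta(v,w)$ is nondecreasing in $v\ge1$ and in $w\ge0$. Suppose that $v\le v'$, $w\le w'$ and $d:=v'-v+w'-w>0$. If $u_0(v',w')=u_0(v,w)>-\infty$, then for $z$ with parameters $(v,w)$,
\[
(z-\lambda)^{-1}\in L^2(\M)\qquad\text{and}\qquad\|(z-\lambda)^{-1}\|_2^2\le\frac1{\kappa d}.
\]
\end{Prop}
\begin{proof}
Let $M=z-\lambda$ and $\eta>0$. As in \eqref{eq:diff},
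\[
\partial_aG=-\zeta_a\,G\otimes G+\bar\zeta_a\eta^2R\otimes R'.
\]
Formula \eqref{eq:ibp} applies to $G$, because the Neumann series of $R$ and its termwise difference quotient converge absolutely. Along a smooth path of parameters we thus obtain
\[
\dot u_\eta=\re\sum_a\dot\zeta_a\tau(s_aG)=\re\sum_a\dot\zeta_a\big(-\zeta_a\beta_a(G,G)+\bar\zeta_a\eta^2\beta_a(R,R')\big).
\]
The terms containing $\beta_a(G,G)$ cancel by \eqref{eq:iso}. If $\dot v,\dot w\ge0$, Lemma \ref{lem:kappa} gives
\begin{equation}\label{eq:HJ}
\dot u_\eta=\frac{\eta^2}2\big(\dot v\,\beta_1(R,R')+\dot w\,\beta_3(R,R')\big)\ \ge\ \frac\kappa2(\dot v+\dot w)(\partial_\eta u_\eta)^2 .
\end{equation}
This proves monotonicity for $\eta>0$, and the case $\eta=0$ follows by taking limits.

Now move linearly, in unit time, from $(v,w,\eta)$ towards $(v',w',0)$. With $y=\partial_\eta u$, the total derivative of $u$ is at least $\frac{\kappa d}2y^2-\eta y\ge-\eta^2/(2\kappa d)$. Integrating, and using monotonicity at the endpoint, we get
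\[
u_\eta(v,w)\le u_0(v',w')+\frac{\eta^2}{2\kappa d}.
\]
Under the hypothesis this says that $\eta^{-2}\tau\log(1+\eta^2|M|^{-2})\le1/(\kappa d)$. Let $\eta\downarrow0$ and apply monotone convergence.
\end{proof}

\begin{theorem}\label{thm:brown}
Let $(t,b)\in\R^2\setminus\{(0,0)\}$, $z=z(t,b)$ and $\rho=K(v,w)^{1/2}$. Then $\rho>1$ and
\[
\partial\El(\rho)\subset\supp\mu_z\subset\El(\rho).
\]
More precisely, $u_0(v,w)=U_q(\lambda)$ if $r(\lambda)>\rho$, and $u_0(v,w)>U_q(\lambda)$ if $1<r(\lambda)<\rho$.
\end{theorem}
\begin{proof}
\emph{Step 1: the exterior.} Let $\rho'>\rho$. The zeros of $H_n$ lie in $\El(1)$, so the minimum principle and \eqref{eq:weyl} give
\begin{equation}\label{eq:markov}
\mu_z\big(\C\setminus\El(\rho')\big)\le\frac{\tau(|H_n(z)|^2)}{\min_{\partial\El(\rho')}|H_n|^2}.
\end{equation}
The right side tends to zero by \eqref{eq:root}, \eqref{eq:wick} and \eqref{eq:K}. Hence $\supp\mu_z\subset\El(\rho)$. The measures $\mu_z$ and $\nu_q$ have the same holomorphic moments, so their potentials agree near infinity. By harmonicity they agree on $\C\setminus\El(\rho)$.

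\emph{Step 2: $\rho>1$.} Otherwise $\rho=1$. Step 1 and Proposition \ref{prop:HJ}, applied to the pairs $(1,0)$ and $(v,w)$, would then bound $\int|x-\lambda|^{-2}d\nu_q(x)$ uniformly in $\lambda\notin\El(1)$. This fails as $\lambda\to0$.

\emph{Step 3: a holomorphic family of inverses.} By monotonicity $u_0(v,w)\ge U_q(\lambda)$. Suppose that equality holds at some $\lambda\notin\El(1)$. We must show that $r(\lambda)\ge\rho$.

For complex $s$ with $|s|<1$, the operator $z^{(s)}=z(st,sb)$ has parameters $v_s\le v$ and $w_s\le w$. The number $v-v_s+w-w_s$ is positive and continuous in $s$. By monotonicity $u_0(v_s,w_s)=u_0(v,w)$. So Proposition \ref{prop:HJ} shows that $y(s)=(z^{(s)}-\lambda)^{-1}$ is locally bounded in $L^2(\M)$. The identity
\[
y(s)-y(s')=-y(s)\big(z^{(s)}-z^{(s')}\big)y(s')
\]
shows that $y$ is continuous in $L^1$, and hence weakly continuous in $L^2$. Dividing the identity by $s-s'$, we see that $s\mapsto\tau(Xy(s))$ is holomorphic for every $X\in\M$. Thus, for each $n$, the $n$--particle component of $y(s)$ is holomorphic in the unit disc.

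\emph{Step 4: its expansion.} Write $(x-\lambda)^{-1}=\sum_nc_nH_n(x)$ in $L^2(\nu_q)$. Since $H_n$ is orthogonal to $(H_n(x)-H_n(\lambda))/(x-\lambda)$, we have
\[
c_nH_n(\lambda)=\frac1{[n]_q!}\int\frac{H_n(x)^2}{x-\lambda}\,d\nu_q(x).
\]
The right side lies in the convex hull of $\{(x-\lambda)^{-1}:x\in\El(1)\}$, which is compact and does not contain $0$. Hence $|c_n|^{1/n}\to\sqrt{1-q}/r(\lambda)$, and the series converges locally uniformly in the interior of $\El(r(\lambda))$.

For small $s$ that interior contains the spectrum of $z^{(s)}$. By the functional calculus and \eqref{eq:wick}, the $n$--particle component of $y(s)$ is then $c_n(\zeta^{(s)})^{\otimes n}$, where $\zeta^{(s)}$ is the coefficient vector of $z^{(s)}$. By Step 3 this remains true for all $|s|<1$. Therefore
\[
\sum_n|c_n|^2\big\|(\zeta^{(s)})^{\otimes n}\big\|^2=\|y(s)\|_2^2<\infty,
\]
which forces $K(v_s,w_s)\le r(\lambda)^2$. For real $s$ we have $K(v_s,w_s)\ge\min(v_s/v,s^2)K(v,w)$. Letting $s\uparrow1$ gives $\rho\le r(\lambda)$.

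\emph{Step 5: the boundary.} Suppose that a small disc centred on $\partial\El(\rho)$ has no $\mu_z$--mass. Then $u_0(v,w)-U_q$ is harmonic in this disc. It vanishes on the outer part and is positive on the inner part, which is impossible.
\end{proof}

\begin{remark}
The case $b=0$ concerns two ordinary $q$--Gaussian variables. For all $q\in(-1,1)$ and real $t\ne0$, the Brown measure of $s_1\cosh t+is_2\sinh t$ has outer boundary $\partial\El(\sqrt{\cosh2t})$.
\end{remark}

\subsection{The eigenvalues of $Z_N$}
Let $\rho(t)=K(\cosh2t,\alpha^2e^{2t}/2)^{1/2}$ be the parameter of the ellipse of $z_t$. It is continuous, and $\rho(t)^2\ge\cosh2t$, so it attains its minimum at some $t_*$. Put
\[
\rho_0=\rho(0),\qquad\rho_*=\rho(t_*)=\min_{t\in\R}\rho(t).
\]

\begin{theorem}\label{thm:main1}
Under Assumption \ref{ass} we have $1<\rho_*<\rho_0$, and almost surely
\[
\mu_{Z_N}\big(\C\setminus\El(\rho)\big)\to0\qquad\text{for every }\rho>\rho_* .
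\]
In particular, almost surely no subsequence of $\mu_{Z_N}$ converges to the Brown measure of the limit $z_0$ of $Z_N$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:brown} gives $\rho_*>1$. The function $k(s)=\log K(1,\alpha^2e^s/2)$ is convex by \eqref{eq:K}, and positive by Theorem \ref{thm:brown}. It tends to $0$ as $s\to-\infty$. Indeed, given $\rho'>1$, the spectrum of $z(0,b)$ lies in the interior of $\El(\rho')$ for small $b$, and then Cauchy's formula and \eqref{eq:root} give $K(1,b^2/2)\le\rho'^2$.

It follows that the left derivative of $k$ at $0$ is strictly positive. By monotonicity and homogeneity,
\[
\log\rho(t)^2\le\log\cosh2t+k(2t).
\]
For small $t<0$ the right side is less than $k(0)=\log\rho_0^2$. So $\rho_*<\rho_0$.

Now apply \eqref{eq:markov} to the matrix $Z_{N,t_*}$, which has the same eigenvalues as $Z_N$. Let $N\to\infty$ using Theorem \ref{thm:clt}, and then let $n\to\infty$. This gives the stated limit. The last claim follows because $\supp\mu_{z_0}$ contains $\partial\El(\rho_0)$.
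\end{proof}

\section{Diagonal perturbations}

Let $V_N$ be a $D\times D$ diagonal matrix whose entries are independent, uniform on the unit circle, and independent of $Q$ and $\tQ$. Define
\begin{equation}\label{eq:U}
U(\lambda)=\inf_{t\in\R}\tau(\log|z_t-\lambda|).
\end{equation}

\begin{theorem}\label{thm:main2}
Under Assumption \ref{ass}, $\mu_{\alpha,q}:=\frac1{2\pi}\Delta U$ is a probability measure, and
\[
\partial\El(\rho_*)\subset\supp\mu_{\alpha,q}\subset\El(\rho_*).
\]
There is a positive sequence $\e_N^0\to0$ with the following property. For every deterministic sequence $\e_N\to0$ with $\e_N\ge\e_N^0$, the eigenvalue distribution of $Z_N+\e_NV_N$ converges weakly in probability to $\mu_{\alpha,q}$.
\end{theorem}

The proof occupies the next three subsections. For a real function $\phi$ on the cube, write $M_\phi=e^\phi Me^{-\phi}$.

\subsection{A determinant estimate}
We need one auxiliary inequality, for which we claim no novelty. It comes from Gurvits's capacity method \cite{G08}, in the two-variable form used by Anari and Oveis Gharan \cite{AO17}. A related permanent inequality is applied to non-Hermitian spectra in \cite{HS26}.

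A real polynomial is \emph{stable} if it is zero, or has no zero with all variables in the open upper half-plane. We use the following standard facts \cite{W11}. The determinant of a linear pencil of positive semidefinite matrices is stable. Stability is preserved by real specialization and by differentiation in a direction with nonnegative coordinates. If $f_0+f_1a+f_2b+f_3ab$ is stable, then $f_0f_3\le f_1f_2$.

\begin{Lem}\label{lem:cap}
For every $D\times D$ matrix $M$ and all $\e,\eta>0$,
\[
\frac1D\,\E\log|\det(M+\e V_N)|\ge\inf_\phi L_\eta(M_\phi)-\frac\eta\e .
\]
\end{Lem}
\begin{proof}
By the Cauchy--Binet formula, the stable polynomial $p(a,b)=\det(M^*\diag(a)M+\eta^2\diag(b))$ equals
\[
\sum_{|I|=|I'|}\eta^{2(D-|I|)}|\det M_{I,I'}|^2\prod_{x\in I}a_x\prod_{x\notin I'}b_x .
\]
For $s=e^{2\phi}$ we have $p(s,s)/\prod_xs_x=e^{2DL_\eta(M_\phi)}$.

Put $\delta=\eta/\e$. Let $f=f_0+f_1a_x+f_2b_x+f_3a_xb_x$ be stable with nonnegative coefficients. At positive values of the other variables,
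\[
\inf_{a_x=b_x=s>0}\frac fs=f_1+f_2+2\sqrt{f_0f_3}\le(1+\delta)f_1+(1+\delta^{-1})f_2 .
\]
The right side is a directional derivative of $f$ at $a_x=b_x=0$. So it is again stable with nonnegative coefficients, and we may eliminate the vertices one at a time. With $m_I=\e^{D-|I|}|\det M_{I,I}|$, the result is
\[
\inf_\phi e^{2DL_\eta(M_\phi)}\le(1+\delta)^D\sum_I\delta^{D-|I|}m_I^2\le(1+\delta)^{2D}\max_Im_I^2 .
\]
The $m_I$ are the moduli of the coefficients of $\det(M+\e V_N)$, which is affine in each entry $\omega$ of $V_N$. Repeated use of Jensen's formula $\E\log|a+b\omega|=\log\max(|a|,|b|)$ gives $\E\log|\det(M+\e V_N)|\ge\log\max_Im_I$.
\end{proof}

\subsection{The optimal diagonal similarity}
The infimum in Lemma \ref{lem:cap} has $2^N$ parameters. We now reduce it to the single parameter $t$. Fix $\eta>0$, $\lambda\notin\El(1)$ and $t\in\R$, and put
\[
M=Z_{N,t}-\lambda,\qquad F(\phi)=L_\eta(M_\phi)-L_\eta(M).
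\]
The function $F$ is unchanged when a constant is added to $\phi$. Below, the constants $c,C>0$ may depend on $\eta,\lambda,t,\alpha,q$, but not on $N$ or on the signs.

\begin{Lem}\label{lem:convex}
The function $F$ is convex. For every $\phi$ and every real $a$,
\begin{equation}\label{eq:sub}
F(\phi)\ge F(\phi\wedge a)+F(\phi\vee a).
\end{equation}
Moreover, with $m=\langle|\nabla\phi|\rangle$,
\begin{equation}\label{eq:growth}
F(\phi)\ge dF_0(\phi)+\frac{c\,m^2}{m+2}.
\end{equation}
\end{Lem}
\begin{proof}
Let $\Gamma=\left[\begin{smallmatrix}M\\ \eta\end{smallmatrix}\right]$ and $\hat\phi=\phi\oplus\phi$. Up to an affine function of $\phi$, $F(\phi)$ equals $\frac1{2D}\log\det(\Gamma^*e^{2\hat\phi}\Gamma)$. Let $\Pi$ be the orthogonal projection onto the range of $e^{\hat\phi}\Gamma$. In the direction $\psi$, the derivative of $\frac12\log\det$ is $\Tr(\hat\psi\Pi)$, and that of $\Pi$ is $\hat\psi\Pi+\Pi\hat\psi-2\Pi\hat\psi\Pi$. Hence
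\begin{equation}\label{eq:hess}
d^2F_\phi(\psi,\psi)=\frac1D\|[\hat\psi,\Pi]\|_\HS^2=\frac1D\sum_{u,u'}|\Pi_{uu'}|^2(\hat\psi_u-\hat\psi_{u'})^2 .
\end{equation}
So $F$ is convex and its mixed partial derivatives are nonpositive. The latter property gives $F(\phi\wedge\psi)+F(\phi\vee\psi)\le F(\phi)+F(\psi)$. Taking $\psi$ constant yields \eqref{eq:sub}.

Next assume that $0\le\phi\le1$, so that $M_\phi$ is $C$--local. The range of $\Pi$ is that of $\left[\begin{smallmatrix}M_\phi\\ \eta\end{smallmatrix}\right]$, and its orthogonal complement is the range of $\left[\begin{smallmatrix}\eta\\-M_\phi^*\end{smallmatrix}\right]$. With $Y=[\psi,M_\phi]$ and with $R,R'$ formed from $M_\phi$, this gives
\[
\|[\hat\psi,\Pi]\|_\HS^2=2\|(1-\Pi)\hat\psi\Pi\|_\HS^2=2\eta^2\|R'^{1/2}YR^{1/2}\|_\HS^2\ge\frac{2\eta^2\|Y\|_\HS^4}{\|R'^{-1/2}YR^{-1/2}\|_\HS^2}.
\]
The denominator equals
\[
\eta^4\|Y\|_\HS^2+\eta^2\|M_\phi^*Y\|_\HS^2+\eta^2\|YM_\phi^*\|_\HS^2+\|M_\phi^*YM_\phi^*\|_\HS^2 .
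\]
The matrix $Y$ is supported on pairs of neighbours. Lemma \ref{lem:local}, applied to columns and then to rows, therefore bounds this by $C\|Y\|_\HS^2$. On every edge the lowering entry of $M_\phi$ has modulus at least $e^{-t-1}N^{-1/2}$, so $\|Y\|_\HS^2\ge cD\langle|\nabla\psi|^2\rangle$. By Taylor's formula,
\begin{equation}\label{eq:slice}
F(\psi)\ge dF_0(\psi)+c\langle|\nabla\psi|^2\rangle\qquad\text{whenever }0\le\psi\le1.
\end{equation}

For general $\phi$ consider the slices $\phi_k=((\phi-k)\vee0)\wedge1$, $k\in\mathbb Z$. By \eqref{eq:sub}, $F(\phi)\ge\sum_kF(\phi_k)$, and clearly $\sum_k\nabla\phi_k=\nabla\phi$. On an edge with $|\nabla\phi|=g$, the numbers $|\nabla\phi_k|$ add up to $g$, and at most $g+2$ of them are nonzero. So their squares add up to at least $g^2/(g+2)$. Summing \eqref{eq:slice} over $k$ and applying Jensen's inequality gives \eqref{eq:growth}.
\end{proof}

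\begin{Lem}\label{lem:min}
For $\lambda\notin\El(1)$ and $\eta\ge0$, the function $t\mapsto L_\eta(z_t-\lambda)$ is finite and convex, and attains its minimum.
\end{Lem}
\begin{proof}
It is at least $U_q(\lambda)$. For $\eta>0$ it is convex by \eqref{eq:Zt}, \eqref{eq:Lconv} and \eqref{eq:hess}, and the case $\eta=0$ is a decreasing limit. By Proposition \ref{prop:HJ} it dominates $u_0(\cosh2t,0)$. The latter function is even, convex by the case $\alpha=0$, and nonconstant by Theorem \ref{thm:brown}. So it tends to infinity with $|t|$.
\end{proof}

For the rest of this subsection, let $t$ be a minimizer for the given $\eta>0$ and $\lambda$.

\begin{Lem}\label{lem:current}
Let $\delta>0$. With probability tending to one, there is a function $J$ on the edges such that $dF_0(\phi)=\langle J\nabla\phi\rangle$ for all $\phi$, $|J|\le C_\delta$ everywhere, and $|J|\le6\delta$ outside a fraction $N^{-7/4}$ of the edges.
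\end{Lem}
\begin{proof}
By \eqref{eq:diff}, $dF_0(\phi)=\re\tr(G[\phi,M])=\langle J_0\nabla\phi\rangle$, where
\[
J_0(x,y)=\tfrac N2\re\big(G_{xy}M_{yx}-G_{yx}M_{xy}\big).
\]
The function $J_0$ need not be small. We find its main term and then remove it.

\emph{Step 1: the main term.} Let $\mathbf M=\left[\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right]$. Then $G$ is the lower left block of
\[
\mathbf M(\eta^2+\mathbf M^2)^{-1}=\int_0^\infty e^{-\eta u}\sin(u\mathbf M)\,du .
\]
The commutator of $\mathbf M$ with the coordinate function $x_i$ has norm at most $CN^{-1/2}$. By Duhamel's formula, the entries of $\sin(u\mathbf M)$ at neighbouring vertices are at most $CuN^{-1/2}$. Hence $|J_0|\le C$, and cutting off the integral at a large fixed time changes $J_0$ by at most $\delta/2$ on every edge.

By Lemma \ref{lem:local}, the $k$-th Taylor term of $\sin(u\mathbf M)$ contributes at most $(Cu)^k(k!\,N)^{-1/2}$ to these entries. So there is a polynomial $P$ in $M,M^*$, not depending on $N$, such that replacing $G$ by $P$ changes $J_0$ by at most $\delta$ on every edge. Theorem \ref{thm:clt}(b) now provides real constants $j_0,j_1$ such that
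\[
|J_0-j_0-j_1\chi|\le2\delta
\]
outside a set of edges of expected fraction $O(N^{-2})$.

\emph{Step 2: removing $\chi$.} Put $\theta_i(x)=(2x_i-1)\chi_i(x)$ and $O_i=\{i\}\cup\{j\neq i:\varrho(j,i)=-1\}$. Up to sign, $\theta_i$ is the Walsh character of the set $O_i$. For each $j\in O_i$ we therefore have
\[
\sum_{e\text{ in direction }i}\chi(e)\nabla\phi(e)=\sum_x\theta_i(x)\phi(x)=\sum_{e=(x,y)\text{ in direction }j}\theta_i(y)\nabla\phi(e).
\]
Averaging over $j\in O_i$ and summing over $i$, we obtain $\langle\chi\nabla\phi\rangle=\langle g\nabla\phi\rangle$, where
\[
g(e)=\sum_{i:\,j\in O_i}\frac{\theta_i(y)}{|O_i|}\qquad\text{for }e=(x,y)\text{ in direction }j .
\]

Each $\varrho(j,i)$ equals $-1$ with probability $(1-q^2)/2$. So, with probability tending to one, $|O_i|\ge cN$ for all $i$. If $|I|\in\{2,4\}$ and $\prod_{i\in I}\theta_i$ is constant, then $\prod_{i\in I}\varrho(j,i)=1$ for all $j\notin I$. This has probability at most $((1+q^2)/2)^{N-4}$. So, with probability tending to one, no such product is constant. On these two events $|g|\le C$, and orthogonality of characters gives $\langle g^4\rangle\le CN^{-2}$.

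Put $J=J_0-j_1\chi+j_1g$. It represents $dF_0$ and is bounded. By Markov's inequality, with probability tending to one, $|J-j_0|\le3\delta$ outside a fraction $N^{-7/4}$ of the edges.

\emph{Step 3: the constant.} Taking $\phi(x)=|x|$ shows that $\langle J\rangle$ is the derivative at $s=t$ of $s\mapsto L_\eta(Z_{N,s}-\lambda)$. By \eqref{eq:Lconv}, these convex functions converge to a differentiable function which is minimal at $t$. Hence $\langle J\rangle\to0$, and so $|j_0|\le3\delta$.
\end{proof}

\begin{Prop}\label{prop:gauge}
For $\eta>0$ and $\lambda\notin\El(1)$,
\[
\inf_\phi L_\eta\big((Z_N-\lambda)_\phi\big)\to\min_{t\in\R}L_\eta(z_t-\lambda)\qquad\text{in probability.}
\]
\end{Prop}
\begin{proof}
By \eqref{eq:Zt} and \eqref{eq:Lconv}, it suffices to show that $\inf F\to0$ in probability. We have $\inf F\le F(0)=0$. For the lower bound we first truncate $\phi$, since it could be very steep on the exceptional edges of Lemma \ref{lem:current}.

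Let $N\ge4$. Choose $a\le b$ such that each of $\{\phi<a\}$ and $\{\phi>b\}$ contains at most $D/\sqrt N$ vertices, while each of $\{\phi\le a\}$ and $\{\phi\ge b\}$ contains at least that many. Put $\psi=(\phi\vee a)\wedge b$. By \eqref{eq:sub},
\[
F(\phi)\ge F(\phi\wedge a)+F(\psi)+F(\phi\vee b).
\]

Let $\phi'$ be $\phi\wedge a$ or $\phi\vee b$. It is constant outside a set of at most $D/\sqrt N$ vertices. Replacing the corresponding rows and columns by zeros turns $M_{\phi'}$ and $M$ into the same matrix $M^\circ$. Compression decreases singular values, and $M-M^\circ$ has rank at most $2D/\sqrt N$. By interlacing,
\[
F(\phi')\ge L_\eta(M^\circ)-L_\eta(M)\ge-N^{-1/2}\log(1+\|M\|^2/\eta^2)\ge-CN^{-1/2}\log N .
\]

Next let $m=\langle|\nabla\psi|\rangle$, and let $x,y$ be independent uniform vertices. Changing one coordinate at a time gives $\E|\psi(x)-\psi(y)|\le Nm$. Every level between $a$ and $b$ separates $\psi(x)$ from $\psi(y)$ with probability at least $N^{-1/2}$. Hence $|\nabla\psi|\le b-a\le N^{3/2}m$. On the event of Lemma \ref{lem:current}, for large $N$,
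\[
|dF_0(\psi)|\le6\delta m+C_\delta N^{-7/4}N^{3/2}m\le7\delta m .
\]
The constant in \eqref{eq:growth} does not depend on $\delta$. For small $\delta$ we conclude that
\[
F(\psi)\ge\frac{cm^2}{m+2}-7\delta m\ge-C\delta^2 .
\]
All these bounds are uniform in $\phi$, and $\delta$ is arbitrary.
\end{proof}

\subsection{The limit law}
\begin{proof}[Proof of Theorem \ref{thm:main2}]
Regard $\lambda$ as an additional independent complex Gaussian variable. By Proposition \ref{prop:gauge}, the inequality $L_\eta\ge L_0$ and a diagonal argument, there are positive numbers $\eta_N\to0$ such that
\[
\Big(U(\lambda)-\inf_\phi L_{\eta_N}\big((Z_N-\lambda)_\phi\big)\Big)_+\to0\quad\text{in probability.}
\]
Put $\e_N^0=\sqrt{\eta_N}$, $W_N=Z_N+\e_NV_N$ and $h_N(\lambda)=D^{-1}\log|\det(W_N-\lambda)|$. By Lemma \ref{lem:cap}, the average of $h_N(\lambda)$ over $V_N$ is at least $U(\lambda)-o(1)$ in probability.

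On the other hand, $V_N$ commutes with $e^{t|x|}$. So for all $t$ and $\eta>0$, \eqref{eq:diff} gives
\[
h_N(\lambda)\le L_\eta(Z_{N,t}+\e_NV_N-\lambda)\le L_\eta(Z_{N,t}-\lambda)+\frac{\e_N}{2\eta}.
\]
By \eqref{eq:Lconv}, $\limsup_N\sup_{V_N}h_N(\lambda)\le U(\lambda)$ almost surely. Markov's inequality, applied to the nonnegative variable $\sup_{V_N}h_N-h_N$, now shows that $h_N(\lambda)\to U(\lambda)$ in probability.

By \eqref{eq:weyl}, $\int|\lambda|^2d\mu_{W_N}\le\tr W_N^*W_N\le C$. Hence the measures $\mu_{W_N}$ are tight, and their potentials $h_N$ are uniformly bounded in $L^2$ on every compact set. Therefore $h_N\to U$ in $L^1_{\rm loc}$ in probability. Taking Laplacians proves the convergence, and shows that $\mu_{\alpha,q}$ is a probability measure.

By Proposition \ref{prop:HJ} and Theorem \ref{thm:brown}, $U=U_q$ outside $\El(\rho_*)$. If $1<r(\lambda)<\rho_*$, then $L_0(z_t-\lambda)>U_q(\lambda)$ for every $t$. The infimum is attained by Lemma \ref{lem:min}, so $U(\lambda)>U_q(\lambda)$. The claim about the support follows as in Step 5 of the proof of Theorem \ref{thm:brown}.
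\end{proof}

\begin{Cor}
Suppose that $\tq=q$, that is, $q=0$ or we are in the symmetric variant. Then
\[
\rho_0=(1+\alpha^2/2)^{1/2},\qquad\rho_*=(1+\alpha^2)^{1/4},
\]
and $\mu_{\alpha,q}$ is the Brown measure of $s_1\cosh\theta+is_2\sinh\theta$, where $\cosh2\theta=\sqrt{1+\alpha^2}$. For $q=0$ it is the uniform law on the filled ellipse with semi-axes $(1+\alpha^2)^{1/4}\pm(1+\alpha^2)^{-1/4}$.
\end{Cor}
\begin{proof}
Now all $q_{ab}$ are equal. So the $*$--distribution of $z_t$ is determined by $\tau(z_t^2)=1$ and
\[
\tau(z_tz_t^*)=v+w=\rho(t)^2=\tfrac12\big((1+\alpha^2)e^{2t}+e^{-2t}\big).
\]
The minimum of this expression is $\sqrt{1+\alpha^2}$. By Proposition \ref{prop:HJ}, $u_0(v,w)=u_0(v+w,0)$ is nondecreasing in $v+w$. Hence the infimum in \eqref{eq:U} is attained at $t_*$ for every $\lambda$. For $q=0$ the variables $s_1,s_2$ are free semicircular, and \cite[Example 5.3]{BL01} applies.
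\end{proof}

\begin{remark}
(1) By Lemma \ref{lem:local}, adding $\e_NV_N$ changes each vacuum moment by $O(\e_N)$. So the perturbed matrices still satisfy the central limit theorem of \cite{E17}, whose limit is real. Yet a positive proportion of their eigenvalues stays away from the real line.

\noindent(2) By Theorem \ref{thm:clt} and \cite{Sn02}, a suitable vanishing Ginibre perturbation of $Z_N$ leads instead to $\mu_{z_0}$. Thus both ellipses occur as outer boundaries of limiting spectra, depending on the type of perturbation.
\end{remark}

\noindent\textbf{Open problem.} Does Theorem \ref{thm:main2} hold with $\e_N=0$? For the unperturbed matrices we have proved only the confinement in Theorem \ref{thm:main1}. We do not know whether a positive proportion of their eigenvalues is non-real.

\end{document}
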